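# RATE BOUNDS FOR SUBSPACE DETECTION WITH AN OBLIVIOUS SENSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal lying in one of $J$ random subspaces can be assigned to the correct subspace once its signal-to-noise ratio (SNR) exceeds a critical value. We ask how many bits this takes when the signal is encoded by a sensor that does not know the subspaces. We show that there is a critical rate, given by a simple function of the critical SNR, and that below it every encoder fails with probability tending to one. The result holds from slowly growing to exponentially large $J$. We also find the exact tradeoff between rate and feedback, and the distortion-rate function of the noiseless signal, which is discontinuous. For bounded $J$ we obtain the limiting error probability. This gives the leading constant in the one-way communication complexity of the vector in subspace problem.

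***Index Terms***— communication complexity, oblivious compression, Radon transform, strong converse, unions of subspaces

## 1. INTRODUCTION

A general model for a sparse signal is a vector $x\in\mathbb R^N$ that belongs to one of $J$ subspaces of dimension $K=\alpha N$. Fletcher, Rangan and Goyal [1] studied the detection of this subspace from a noisy observation $y=x+d$. For independent random subspaces, they showed that detection is reliable above an SNR $\gamma_{\rm crit}$ and fails below it.

Their detector has access to both $y$ and the subspaces. Part of the appeal of compressed sensing, however, is that the device acquiring the signal need not know the sparse model. Suppose that a sensor sees only $y$ and must describe it to a detector that knows the subspaces. An informed sensor would send $\log_2J$ bits. How many must an oblivious sensor send?

The closest earlier work concerns the *vector in subspace problem*, in which there is no noise and the two candidates are $S$ and $S^\perp$. Raz [2] gave a protocol using $O(\sqrt N)$ bits. A one-way lower bound of the same order follows from [3], as explained in [4]. For interactive protocols, Klartag and Regev [5] proved a lower bound of order $N^{1/3}$, recently improved to order $\sqrt N$ by Wang [6]. These bounds leave the constants unspecified.

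In information theory, oblivious relays have been analyzed for memoryless channels with i.i.d. codebooks [7]. Random spherical quantizers are also known to act like Gaussian noise [8]. Neither result gives a converse here, since a random subspace couples all $N$ coordinates and the encoder is arbitrary.

This paper determines the required rate, including its constant. The optimal encoder turns out to be the random quantizer of Raz, so the main work is in the converse. We follow [5] in reaching a random subspace one hyperplane at a time. The new ingredient is an asymptotically sharp entropy bound for each step, valid even for exponentially small quantizer cells. Proofs are given in Section 6.

## 2. OBLIVIOUS SENSOR MODELS

The ratio $\alpha=K/N\in(0,1)$ is fixed, and limits are taken as $N\to\infty$. Rates are in nats unless stated otherwise. Let $\mathbf S=(S_1,\dots,S_J)$ be random $K$-dimensional subspaces with orthogonal projections $P_j$, and let $R=(\ln J)/N$.

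**Definition 1** *The set $\mathbf S$ is* invariant *if each $S_j$ is uniformly distributed. It is* independent *if, in addition, the $S_j$ are mutually independent.*

Independent sets are the model of [1]. The subspaces spanned by $K$ columns of an i.i.d. Gaussian frame form an invariant set that is not independent.

**Assumption 1** *The index $\theta$ is uniform on $\{1,\dots,J\}$ and independent of $\mathbf S$. Given both, $x\sim\mathcal N(0,P_\theta/\alpha)$. The observation is $y=x+d$, with independent noise $d\sim\mathcal N(0,I_N/\gamma)$ and fixed SNR $\gamma\in(0,\infty]$.*

A *sensor of rate $B$* sends a measurable function $W=W(y)$ that takes at most $e^{NB}$ values. The detector sees $(W,\mathbf S)$. The two may share independent randomness.

The critical SNR of [1] solves $C(\gamma_{\rm crit})=R$, where

$$C(\gamma)=\frac12\ln(1+\gamma)-\frac\alpha2\ln\Big(1+\frac\gamma\alpha\Big),\qquad C(\infty)=\infty. \tag{1}$$

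As in [7], define the effective SNR $\gamma_B$ after quantization by

$$q_B=\frac{\gamma_B}{1+\gamma_B}=\frac{1-e^{-2B}}{1+1/\gamma}. \tag{2}$$

For $R<C(\gamma)$, the *critical rate* is the solution of $\gamma_B=\gamma_{\rm crit}$, namely

$$B_{\rm crit}(R)=\frac12\ln\frac{1+\gamma_{\rm crit}}{1-\gamma_{\rm crit}/\gamma}. \tag{3}$$

## 3. DETECTION RATE BOUNDS

Let $P_{\rm err}$ be the probability that the detector does not output $\theta$.

**Theorem 1** *Suppose $J\to\infty$ and $\limsup R<C(\gamma)$. Fix $\epsilon\in(0,1)$.*

*(a) For any invariant set and any sensor with $B\le(1-\epsilon)B_{\rm crit}(R)$, every detector has $P_{\rm err}\to1$.*

*(b) For an independent set and $B\ge(1+\epsilon)B_{\rm crit}(R)$, there are a sensor and a detector with $P_{\rm err}\to0$.*

Part (a) applies in particular to Gaussian frames. Part (b) shows that the bound is tight for independent subspaces.

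Without noise, $B_{\rm crit}=\frac12\ln(1+\gamma_{\rm crit})$. The critical SNR therefore governs a problem that contains no noise. For the example of [1], with $\alpha=0.1$ and $R=0.5$ bits, an oblivious sensor needs $0.71$ bits per dimension without noise and $0.84$ bits at an SNR of 10 dB.

The theorem also allows $\ln J=o(N)$. In that case

$$NB_{\rm crit}\sim\Big(1+\frac1\gamma\Big)\sqrt{\frac{\alpha}{1-\alpha}\,N\ln J},$$

which is much larger than the informed cost $\ln J$.

For bounded $J$, the threshold is replaced by a limiting curve. Let $G$ be a standard normal variable with distribution function $\Phi$.

**Theorem 2** *Let $NB=\beta\sqrt N$ with $\beta>0$ fixed, and put*

$$s=\frac{\beta}{1+1/\gamma}\sqrt{\frac{2(1-\alpha)}{\alpha}}.$$

*(a) For an independent set with $J$ fixed, the optimal probability of correct detection converges to $\mathbf E\,\Phi(G+s)^{J-1}$.*

*(b) If $\alpha=1/2$ and $\mathbf S=(S,S^\perp)$ with $S$ uniform, it converges to $\Phi(s)$.*

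The scheme attaining (b) is rotation invariant, so without noise it has the same error probability on every input. The public-coin one-way complexity of the vector in subspace problem, at fixed error $\delta\in(0,1/2)$, is therefore

$$\Big(\frac{\Phi^{-1}(1-\delta)}{\sqrt2\,\ln2}+o(1)\Big)\sqrt N\ \text{ bits}.$$

This is about $0.439\sqrt N$ bits for $\delta=1/3$. We do not claim the same constant for interactive protocols with bounded $J$.

## 4. FEEDBACK BOUNDS

We next let the detector tell the sensor about the subspaces. The two exchange bits according to a binary protocol tree, with any number of rounds. The sensor sends at most $NB/\ln2$ bits in total, the detector sends at most $\ell$ bits, and the detector makes the decision.

**Theorem 3** *Let the subspace set be independent.*

*(a) Fix $0<F<R<C(\gamma)$ and $B>0$, and let $\ell=e^{NF}$. The optimal error probability satisfies*

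$$\lim P_{\rm err}=\begin{cases}0,&B>F+B_{\rm crit}(R-F);\\ 1,&B<F+B_{\rm crit}(R-F).\end{cases}$$

*(b) Theorem 1(a) remains true with $\ell=J^{o(1)}$ bits of feedback.*

The threshold in part (a) moves from the oblivious rate $B_{\rm crit}(R)$ to the informed rate $R$ as $F$ increases from $0$ to $R$. When $J$ is exponential in $N$, any first-order saving thus requires exponentially many feedback bits. Three messages suffice to attain the threshold.

## 5. RECONSTRUCTION ERROR BOUNDS

Finally, suppose there is no feedback and the detector must estimate $x$. Let $D(B)$ be the infimum of $\mathbf E\|x-\hat x\|^2/\mathbf E\|x\|^2$ over rate-$B$ sensors and estimates $\hat x(W,\mathbf S)$.

**Theorem 4** *Let the subspace set be independent, and fix $R,B>0$.*

*(a) If $\gamma_B<\gamma_{\rm crit}$, then $D(B)\to1/(1+\gamma_B)$.*

*(b) If $\gamma=\infty$ and $B>B_{\rm crit}(R)$, then $D(B)\to e^{-2(B-R)/\alpha}$.*

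The limit in (a) is that of a white Gaussian signal, so below the critical rate sparsity has no value. The limit in (b) is what an informed sensor obtains by sending $\theta$ and quantizing the $K$ coefficients.

The noiseless distortion therefore drops at $B_{\rm crit}$ from $1/(1+\gamma_{\rm crit})$ to $1/(1+\gamma_{\rm crit}/\alpha)$. In the example above, it falls from $0.375$ to $0.057$. We have not determined the distortion above the critical rate in the presence of noise.

## 6. PROOFS

Write $\sigma$ for the uniform probability measure on the unit sphere. Densities on the sphere are taken with respect to $\sigma$. For a bounded function $g$ and a subspace $S$, let $g(S)$ be the average of $g$ over the unit sphere of $S$. In the converses, we fix the shared randomness at its best value.

We use two standard estimates. On the sphere in $\mathbb R^n$,

$$\sigma(|\xi_1|\ge h)\le(1-h^2)^{(n-1)/2},\qquad \ln\sigma(\xi_1\ge h)\sim\frac n2\ln(1-h^2). \tag{4}$$

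The second relation holds when $nh^2\to\infty$ and $h>0$ is bounded away from 1. For a unit vector $z$, a uniform $K$-dimensional subspace with projection $P$, and $q\in(0,1)$, the beta tail bound [9, Lemma 2.2] reads

$$\Pr\big(\|Pz\|^2\ge\alpha+(1-\alpha)q\big)\le e^{-NC(q/(1-q))}. \tag{5}$$

On bounded intervals, $C(t)\asymp t^2$ and $C'(t)\asymp t$. Changing a bounded rate $B$ by a factor $1\pm\epsilon$ therefore changes $C(\gamma_B)$ by a factor $1\pm\Theta(\epsilon)$.

### 6.1. Proof of Theorem 1

We use three lemmas. The first treats one hyperplane. Define the increasing function

$$\psi(b)=b-\tfrac12(1-e^{-2b}),$$

which satisfies $\psi(b)\sim b^2$ as $b\to0$.

**Lemma 1** *Let $b=b_n$ be bounded, with $nb\to\infty$. Let $H$ be a uniform hyperplane in $\mathbb R^n$. Uniformly over densities $g\le e^{nb}$, with $\zeta=g(H)-1$,*

$$\mathbf E[g(H)\ln g(H)]\le(1+o(1))\psi(b),\qquad \mathbf E\zeta^2=O(b^2). \tag{6}$$

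*If $b\to0$, then also, for every $\eta>0$,*

$$\mathbf E\zeta^2\le(2+o(1))b^2,\qquad \mathbf E[\zeta^2;\,|\zeta|>\eta]=o(b^2). \tag{7}$$

*Proof.* Let $\kappa(r)=(1-r^2)^{-1/2}$. The inner product of two independent uniform unit vectors has density proportional to $(1-r^2)^{(n-3)/2}$. If both are drawn from $H$, the exponent is $(n-4)/2$. Rotation invariance then gives, for bounded $f$,

$$\mathbf Ef(H)^2=c_n\iint f(\xi)f(\xi')\,\kappa(\langle\xi,\xi'\rangle)\,d\sigma\,d\sigma, \tag{8}$$

where $c_n\le1$ and $c_n\to1$.

Let $X,X'$ be independent with density $g$. By (4), for every unit vector $v$ and $t\geq1$,

$$\Pr\big(\kappa(\langle X,v\rangle)\ge t\big)\le e^{nb}t^{-(n-1)}. \tag{9}$$

Put $r=\langle X,X'\rangle$. Since $r^2\le2\ln\kappa(r)$, the bound (9) implies

$$\mathbf E\kappa(r)^2=O(1),\qquad \mathbf E[r^6\kappa(r)]=O(b^3),\qquad \|\mathbf EX\|^2\le1-e^{-2b}+o(1). \tag{10}$$

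By passing to subsequences, it suffices to treat two cases.

*Case 1: $b\to0$.* As in [5], expand $g=\sum g_k$ in spherical harmonics. By the Funk–Hecke formula, averaging over $H=a^\perp$ annihilates odd degrees, and

$$g_2(H)=-\frac{g_2(a)}{n-1},\qquad g_4(H)=\frac{3g_4(a)}{n^2-1}.$$

A harmonic $f$ of degree $k$ satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$. This follows in polar coordinates from the same inequality for Gaussian polynomials [10, Ch. 5].

Consider first the degrees six and higher. Write $\kappa(r)=\sum a_kr^{2k}$, where the $a_k$ are positive and decreasing. Each kernel $\langle\xi,\xi'\rangle^{2k}$ is positive semidefinite, is diagonal in the harmonic decomposition, and vanishes on degrees above $2k$. By (8), these degrees contribute at most

$$\sum_{k\ge3}a_k\mathbf Er^{2k}\le\mathbf E[r^6\kappa(r)]=O(b^3)$$

to $\mathbf E\zeta^2$.

For degree four, take $p=nb$. Then

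$$\|g_4\|_2^2\le\|g\|_{p/(p-1)}\|g_4\|_p\le e\,p^2\|g_4\|_2,$$

so this degree contributes $O(b^4)$.

For degree two, let $M=\mathbf EXX^T-I_n/n$ and $t=\|M\|_F$. Then $g_2(\xi)=\frac12n(n+2)\,\xi^TM\xi$ and $\|g_2\|_2^2=\frac12n(n+2)t^2$. Suppose $t>0$, and let $\mathbf G\sim\mathcal N(0,I_n)$. The entropy inequality and Jensen's inequality in the radius give, for $0<\lambda<1/2$,

$$\lambda nt\le nb+\ln\int e^{\lambda n\xi^TM\xi/t}d\sigma\le nb+\ln\mathbf Ee^{\lambda\mathbf G^TM\mathbf G/t}\le nb+\frac{\lambda^2}{1-2\lambda}.$$

The last step uses $\operatorname{tr}M=0$. Letting $\lambda\uparrow1/2$ slowly gives $t\le(2+o(1))b$.

Thus $\zeta=u+v$, where $u=g_2(H)$ and

$$\mathbf Eu^2\le(2+o(1))b^2,\qquad\mathbf Eu^4=O(b^4),\qquad\mathbf Ev^2=O(b^3).$$

Since $\zeta^2\mathbf 1_{\{|\zeta|>\eta\}}\le16u^4/\eta^2+4v^2$, we obtain (7). The function $(1+\zeta)\ln(1+\zeta)-\zeta$ is at most $\zeta^2$ everywhere, and at most $\zeta^2/(2-2\eta)$ for $|\zeta|\le\eta<1$. As $\mathbf E\zeta=0$, (6) follows.

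*Case 2: $b$ has a positive limit.* The second bound in (6) follows from (8) and (10). For the first, fix a small $\eta>0$. We split $g$ into pieces of small covariance, a familiar device in mean-field analysis (see, e.g., [11]).

Call a cell of a partition *bad* if the conditional covariance of $X$ on it has an eigenvalue above $\eta$. Start with a single cell. While the bad cells have total probability above $\eta$, cut each into slabs of width $\sqrt\eta$ orthogonal to its top eigenvector. Each round raises $\mathbf E\|\mathbf E[X\mid\text{cell}]\|^2$ by at least $3\eta^2/4$. The process therefore ends with a number of cells bounded in terms of $\eta$.

Call a cell *good* if it is not bad and has probability $p_c\ge1/n$. Let $g_c$ be the conditional density on it. For large $n$,

$$g=\sum_{\rm good}(1-\eta)p_cg_c+p'g',\qquad\eta\le p'\le3\eta,$$

where $g'$ is a density. All these densities are at most $e^{n(b+o(1))}$, so (10) applies to them. The entropy in (6) is convex in $g$, and the term $p'g'$ contributes $O(\eta)$ by (8). It remains to treat one good cell.

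Let $X,X'$ now have density $g_c$, with mean $m$, and put $q=\|m\|^2$. Both $\langle X,X'\rangle$ and $\langle X,m\rangle$ have mean $q$ and variance at most $3\eta$. For $H=a^\perp$, define

$$h(a)=(1-q)^{-1/2}\exp\Big(-\frac{n\langle a,m\rangle^2}{2(1-q)}\Big).$$

Let $n\to\infty$ and then $\eta\to0$. Each of the following differs from $(1-q^2)^{-1/2}$ by a vanishing amount:

- $\mathbf Eg_c(H)^2$, by (8) and the uniform integrability in (10).
- $\mathbf Eh(a)^2$, since $\sqrt n\langle a,m\rangle$ is asymptotically $\mathcal N(0,q)$.
- $\mathbf E[g_c(H)h(a)]$. This is the mean of $h(a)$ for $a$ uniform on the sphere of $X^\perp$, and $\sqrt n\langle a,m\rangle$ is then asymptotically $\mathcal N(0,q-q^2)$.

Hence $g_c(H)-h(a)\to0$ in $L^2$. The functional $\mathbf E[f\ln f]$ is uniformly continuous on $L^2$-bounded sets of nonnegative functions. Up to a vanishing error, the entropy of $g_c(H)$ is therefore

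$$\mathbf E[h\ln h]=-\tfrac12\ln(1-q)-\tfrac q2+o(1).$$

By (10), this is at most $\psi(b)+o(1)$. □

**Lemma 2** *Let $b$ be bounded, with $Nb^2\to\infty$. Put $\Lambda=NC(e^{2b}-1)$, and let $S$ be uniform of dimension $K$. For every $\epsilon>0$, uniformly over densities $g\le e^{Nb}$,*

$$\mathbf E[g(S);\ \ln g(S)>(1+\epsilon)\Lambda]\to0.$$

*Proof.* Let $\mathbb R^N=H_N\supset\dots\supset H_K=S$ be a uniform flag. As $n$ decreases, $Z_n=g(H_n)$ is a martingale starting at 1. We work under the tilted law $\mathbb Q=Z_K\cdot\Pr$. Given the past, $H_{n-1}$ then has density $Z_{n-1}/Z_n$ relative to a uniform hyperplane of $H_n$.

Put $L_n=Nb-\ln Z_n$. On the sphere of $H_n$, the function $g/Z_n$ is a density bounded by $e^{L_n}$. We compare $L_n$ with the concave curve

$$\lambda(n)=\frac n2\ln\Big(1+(e^{2b}-1)\frac Nn\Big).$$

Direct calculation gives

$$\lambda(N)=Nb,\qquad\lambda(N)-\lambda(K)=\Lambda,\qquad\lambda'(n)=\psi(\lambda(n)/n).$$

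Whenever $L_n\le\lambda(n)$, Lemma 1 bounds the conditional mean of $L_n-L_{n-1}$ by $(1+o(1))\lambda'(n)$. Whenever $L_n\le2Nb$, its conditional mean and second moment are $O(b^2)$, by (6) and the inequality $t\ln^2t\le(t-1)^2$.

Optional stopping gives $\mathbb Q(\min_nZ_n<e^{-Nb})\le e^{-Nb}$. Thus $L_n\le2Nb$ for all $n$, with probability tending to one. By Doob's inequality, the partial sums of the centered increments are uniformly $O_P(\sqrt{Nb^2})=o_P(\Lambda)$.

Let $m\in[K,N]$ be the smallest index with $L_m\ge\lambda(m)$. If $m=K$, then $\ln Z_K\le\Lambda$. Otherwise,

$$L_K\ge\lambda(m)-O(b^2)-(1+o(1))\sum_{n=K+1}^{m-1}\lambda'(n)-o_P(\Lambda)\ge\lambda(K)-o_P(\Lambda).$$

In either case, $\ln Z_K\le\Lambda+o_P(\Lambda)$ under $\mathbb Q$. □

The direction $\xi=x/\|x\|$ is uniform on the sphere. Let $p_w=\Pr(W=w)$, and let $g_w$ be the density of $\xi$ given $W=w$. The last lemma accounts for the noise, using rearrangement in the manner of [12].

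**Lemma 3** *Let $B$ be bounded, with $NB\to\infty$, and put $b=\frac12\ln(1+\gamma_B)$. For $\epsilon>0$, let $E_w=\{g_w>e^{(1+\epsilon)Nb}\}$. Then $\Pr(\xi\in E_W)\to0$, uniformly over rate-$B$ sensors.*

*Proof.* Markov's inequality gives $\sigma(E_w)\le e^{-(1+\epsilon)Nb}$. If $\gamma=\infty$, then $b=B$ and a union bound suffices.

Otherwise let $\hat y=y/\|y\|$. Given $\|y\|$, the joint density of $(\xi,\hat y)$ is a bounded increasing function of $c=\langle\xi,\hat y\rangle$. By the Baernstein–Taylor theorem [13], the integral of such a kernel over a product of two sets is at most its integral over concentric caps of the same measures.

Choose $h,h'$ with

$$\sigma(\xi_1\ge h)=e^{-(1+\epsilon)Nb},\qquad\sigma(\xi_1\ge h')=e^{-(1+\epsilon')NB}.$$

Rearrange each $E_w$ and the corresponding quantizer cell, split according to whether $\hat y_1>h'$, and sum over $w$. This gives

$$\Pr(\xi\in E_W\mid\|y\|)\le e^{-\epsilon'NB}+\sup_{v_1\le h'}\Pr(\xi_1\ge h\mid\hat y=v,\|y\|). \tag{11}$$

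Given $y$ and $c$, we have $\xi=c\hat y+\sqrt{1-c^2}\,\omega$, with $\omega$ uniform on the sphere of $\hat y^\perp$. In particular, $\mathbf E\omega_1^2\le1/(N-1)$. The pair $(c,\|y\|)$ is independent of $\hat y$, and $c\to c_0=\sqrt{\gamma/(1+\gamma)}$ in probability.

By (2) and (4), for sufficiently small $\epsilon'$ the difference $h-(1+\epsilon')c_0h'$ is at least a constant times $\sqrt B$. By Chebyshev's inequality, the mean of the supremum in (11) is $o(1)+O(1/(NB))$. □

*Proof of part (a).* Given $\xi$, the observation $y$ is independent of $(\mathbf S,\theta)$. Hence

$$\Pr(W=w\mid\mathbf S,\theta)=p_w\,g_w(S_\theta). \tag{12}$$

Let $\delta_w=\int_{E_w}g_w\,d\sigma$ and $\tilde g_w=g_w\mathbf 1_{E_w^c}+\delta_w$. This is a density, and Lemma 3 gives

$$\tilde g_w\le e^{(1+2\epsilon)Nb},\qquad\sum_wp_w\,\mathbf E|g_w(S)-\tilde g_w(S)|\le2\sum_wp_w\delta_w\to0. \tag{13}$$

For nonnegative numbers, $t\mathbf 1_{\{t>2T\}}\le2\tilde t\,\mathbf 1_{\{\tilde t>T\}}+2|t-\tilde t|$. Apply Lemma 2 to $\tilde g_w$, with the $\epsilon$ in (13) arbitrarily small. If $B$ is bounded and $NB^2\to\infty$, we obtain for every $\epsilon'>0$

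$$\Pr\big(\ln g_W(S_\theta)>(1+\epsilon')NC(\gamma_B)\big)\to0, \tag{14}$$

uniformly over rate-$B$ sensors.

We may take $B=(1-\epsilon)B_{\rm crit}$, so that $NB^2\asymp\ln J\to\infty$. For small $\epsilon'$, the threshold $T=e^{(1+\epsilon')NC(\gamma_B)}$ is at most $J^{1-\epsilon'}$. By (12), any decision $\hat\theta(W,\mathbf S)$ satisfies

$$\Pr\big(\hat\theta=\theta,\ g_W(S_\theta)\le T\big)\le T/J\to0.$$

Together with (14), this proves (a).

*Proof of part (b).* We use the encoder of [2], with $B=(1+\epsilon)B_{\rm crit}$. Draw $\lfloor e^{NB}\rfloor$ independent uniform unit vectors $z_i$, and send the index of the vector $z$ that maximizes $\langle z_i,y\rangle$.

By (4), $\langle z,\hat y\rangle^2=(1+o_P(1))(1-e^{-2B})$. By symmetry about $\hat y$, we have $\langle z,\xi\rangle=c\langle z,\hat y\rangle+O_P(N^{-1/2})$. Given $(\xi,z)$, the subspace $S_\theta$ is uniform among those containing $\xi$. Therefore

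$$q:=\langle z,\xi\rangle^2=(1+o_P(1))q_B,\qquad\|P_\theta z\|^2=q+(1-q)U, \tag{15}$$

where $U$ is a beta$((K-1)/2,(N-K)/2)$ variable independent of $q$.

Form the list

$$\mathcal L=\{j:\ \|P_jz\|^2\ge\alpha+(1-\alpha)(1-\epsilon')q_B\}. \tag{16}$$

Since $U=\alpha+O_P(N^{-1/2})$ and $q_B\sqrt N\to\infty$, the list contains $\theta$ with probability tending to one. The other subspaces are independent of $z$, so (5) gives

$$\mathbf E|\mathcal L\setminus\{\theta\}|\le J\,e^{-(1-O(\epsilon'))NC(\gamma_B)}. \tag{17}$$

This tends to zero for small $\epsilon'$. □

### 6.2. Proof of Theorem 2

We use a Lindeberg replacement argument along the same flag. Write $Y_v=e^{\sqrt vG-v/2}$.

**Lemma 4** *Fix $\beta',c>0$, and put $v=2\beta'^2(1-\alpha)/\alpha$. Uniformly over densities $g\le e^{\beta'\sqrt N}$,*

$$\mathbf E(g(S)-c)_+\le\mathbf E(Y_v-c)_++o(1).$$

*Proof.* Approximate $(z-c)_+$ uniformly by a smooth convex function $\phi$, with $\phi''$ compactly supported in $(0,\infty)$. Put $V(z,t)=\mathbf E\phi(zY_t)$. Then

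$$V_t=\tfrac12z^2V_{zz}\ge0.$$

This function is bounded, and it is Lipschitz in $(\ln z,t)$. The function $V-zV_z$ is also bounded. Uniformly for $\zeta\ge-1$, it follows that

$$V(z(1+\zeta),t)=V+zV_z\zeta+V_t\zeta^2+O\big(\zeta^2\min\{|\zeta|,1\}\big). \tag{18}$$

For $\zeta\ge-1/2$ this is Taylor's formula. For smaller $\zeta$, it follows from convexity and the bound on $V-zV_z$.

Under the untilted law, stop the martingale $Z_n=g(H_n)$ when it first falls below $1/N$. This changes $Z_K$ by at most $2/N$ in $L^1$. Before stopping, (7) applies with $b=(\beta'\sqrt N+\ln N)/n$.

Put $t_n=\sum_{k=K+1}^n2\beta'^2N/k^2$. By (7) and (18), the stopped martingale satisfies

$$\mathbf EV(Z_{n-1},t_{n-1})\le\mathbf EV(Z_n,t_n)+o(1/N).$$

Summing over $n$ proves the lemma, since $Z_N=1$, $t_K=0$ and $t_N\to v$. □

By (13), replacing $g_w$ with $\tilde g_w$ changes the success probability by $o(1)$. Since $b\sim B/(1+1/\gamma)$, Lemma 4 applies to $\tilde g_w$ with $v$ arbitrarily close to $s^2$. The variables $\tilde g_w(S)$ are therefore asymptotically uniformly integrable, and every limit law is dominated by $Y_v$ in convex order.

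In part (a), the optimal success probability is $J^{-1}\sum_wp_w\mathbf E\max_jg_w(S_j)$. The maximum is convex in each of its independent arguments. The upper limit is thus at most

$$J^{-1}\mathbf E\max_je^{sG_j-s^2/2}=\Pr\Big(G_1+s>\max_{j>1}G_j\Big)=\mathbf E\,\Phi(G+s)^{J-1},$$

where the $G_j$ are independent standard normal variables.

In part (b), let $a_w(S)$ be the probability that the maximum likelihood rule selects $S$, with ties split evenly. Since $a_w(S)+a_w(S^\perp)=1$, we have $\mathbf Ea_w(S)=1/2$. The success probability is $\sum_wp_w\mathbf E[g_w(S)a_w(S)]$, and its upper limit is at most $\mathbf E(Y_{s^2}-c)_++c/2$. For $c=e^{-s^2/2}$, this equals $\Phi(s)$.

To attain both limits, use the encoder of Section 6.1 and choose the largest $\|P_jz\|^2$. Center these statistics at $\alpha$ and divide by $\sqrt{2\alpha(1-\alpha)/N}$. By (15), the statistic of the true subspace converges in law to $\mathcal N(s,1)$. In (a), the others converge to independent standard normal variables. In (b), the other statistic is its negative. □

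### 6.3. Proof of Theorem 3

*Converse.* Choose $B_0\le B$ with $NB_0^2\to\infty$, and put $T=e^{(1+\epsilon')NC(\gamma_{B_0})}$. Let $\Pi$ be the node reached when the sensor has sent $\lfloor NB_0/\ln2\rfloor$ bits, or the final node if the protocol ends earlier.

The event $\Pi=\pi$ is a rectangle $\{y\in A_\pi,\ \mathbf S\in D_\pi\}$. Let $p_\pi=\Pr(y\in A_\pi)$. For fixed $\mathbf S$, the sets $A_\pi$ with $\mathbf S\in D_\pi$ form a partition into at most $e^{NB_0}$ cells. Each $y$ belongs to at most $2^\ell$ of the sets $A_\pi$, so $\sum_\pi p_\pi\le2^\ell$.

Let $g_\pi$ be the density of $\xi$ given $y\in A_\pi$. Define

$$f_\pi(S)=g_\pi(S)\mathbf 1_{\{g_\pi(S)\le T\}},\qquad\mu_\pi=\mathbf Ef_\pi(S)\le1.$$

As in (12),

$$\Pr(g_\Pi(S_\theta)\le T)=\sum_\pi p_\pi\,\mathbf E\Big[\mathbf 1_{D_\pi}(\mathbf S)\,\frac1J\sum_jf_\pi(S_j)\Big].$$

The variables $f_\pi(S_j)$ are independent and nonnegative, with second moments at most $T$. Their average falls below $\mu_\pi-\eta$ with probability at most $e^{-J\eta^2/(2T)}$. Consequently,

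$$\Pr(g_\Pi(S_\theta)\le T)\ge\mathbf E\sum_\pi p_\pi\mu_\pi\mathbf 1_{D_\pi}(\mathbf S)-\eta-2^\ell e^{-J\eta^2/(2T)}.$$

For each fixed $\mathbf S$, apply (14) to the partition that it defines. The sum on the right is then $1-o(1)$, uniformly in $\mathbf S$. The left side therefore tends to one whenever $\ell+1=o(J/T)$.

Given $(\Pi,\mathbf S)$, the remaining sensor bits allow at most $2e^{N(B-B_0)}$ outputs. Thus, under the same condition,

$$1-P_{\rm err}\le o(1)+2e^{N(B-B_0)}\,T/J. \tag{19}$$

For (b), take $B_0=B=(1-\epsilon)B_{\rm crit}$, so that $T\le J^{1-\epsilon'}$ for small $\epsilon'$. For (a), choose a positive $B_0\le B$ with $B-F<B_0<B_{\rm crit}(R-F)$. For small $\epsilon'$, we then have $T/J\le e^{-N(F+\delta)}$ with some $\delta>0$. In both cases $\ell+1=o(J/T)$, and the right side of (19) tends to zero.

*Achievability.* First use the encoder of Section 6.1 at a rate slightly above $B_{\rm crit}(R-F)$. By (17), with probability tending to one the list (16) contains $\theta$ and has at most $e^{N(F-\delta)}$ entries, for some $\delta>0$.

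The detector sends each listed projection to accuracy $1/N$ in operator norm, using $O(N^2\ln N)$ bits per entry. The sensor returns the position of the largest approximate value of $\|P_j\hat y\|^2$, at a rate below $F$.

For the true subspace, this value tends to $\alpha+(1-\alpha)/(1+1/\gamma)$. By (5) and $R<C(\gamma)$, all the other values stay below a smaller constant with probability tending to one. □

### 6.4. Proof of Theorem 4

*Converse.* If $v$ is the direction of $\hat x$, then $\|x-\hat x\|^2\ge\|x\|^2(1-\langle\xi,v\rangle^2)$. Also $\|x\|^2/N\to1$ in $L^1$. It therefore suffices to bound $\langle\xi,v\rangle^2$ in probability.

Fix a small $\eta>0$. At a cost of $2\eta$, we may assume that $v$ lies in an $\eta$-net $\mathcal V$ of the sphere, with $\ln|\mathcal V|=O(N)$. Take $\epsilon$ small relative to $\eta$, and put

$$T=Je^{-\epsilon N},\qquad\mathcal G=\{g_W(S_\theta)\le T\}.$$

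With $E_w$ and $b$ as in Lemma 3, define

$$f_{w,v}(S)=\mathbf 1_{\{g_w(S)\le T\}}\cdot\big(g_w\mathbf 1_{E_w^c}\mathbf 1_{\{\langle\cdot,v\rangle^2>q_B+\eta\}}\big)(S).$$

Then $0\le f_{w,v}\le T$. Since $1-q_B=e^{-2b}$, the estimate (4) gives

$$\mathbf Ef_{w,v}(S)\le e^{(1+\epsilon)Nb}(1-q_B-\eta)^{(N-1)/2}\to0.$$

Using $\mathbf Ee^{f/T}\le e^{2\mathbf Ef/T}$ and the independence of the subspaces, we obtain

$$\mathbf E\max_{v\in\mathcal V}\frac1J\sum_jf_{w,v}(S_j)\le2\max_v\mathbf Ef_{w,v}(S)+\frac TJ\ln|\mathcal V|\to0,$$

uniformly in $w$. Averaging with weights $p_w$ and applying Lemma 3 gives

$$\Pr\big(\mathcal G,\ \langle\xi,v\rangle^2>q_B+\eta\big)\to0. \tag{20}$$

In case (a), $\Pr(\mathcal G)\to1$ for small $\epsilon$, by (14). This proves the lower bound $1-q_B=1/(1+\gamma_B)$.

In case (b), put $D_*=e^{-2(B-R)/\alpha}$. Except with probability $e^{-\epsilon N}$, we have $p_W\ge e^{-N(B+\epsilon)}$. If in addition $\mathcal G$ fails, then (12) shows that the message sent has conditional probability above $e^{-N(B-R+2\epsilon)}$.

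Given $(\mathbf S,\theta)$, there are at most $e^{N(B-R+2\epsilon)}$ such messages, and each determines one $v$. The direction $\xi$ is uniform on the sphere of $S_\theta$. Applying (4) in dimension $K$ gives

$$\Pr\big(\mathcal G^c,\ \langle\xi,v\rangle^2>1-D_*+\eta\big)\le e^{-\epsilon N}+e^{N(B-R+2\epsilon)}(D_*-\eta)^{(K-1)/2}\to0.$$

Finally,

$$B-R>B-C(\gamma_B)=\frac\alpha2\ln\Big(1+\frac{\gamma_B}\alpha\Big)\ge\alpha B,$$

so $q_B\le1-D_*$. Together with (20), this proves the lower bound $D_*$.

*Achievability.* For (a), use the encoder of Section 6.1 and take $\hat x=\sqrt{Nq_B}\,z$. By (15), the distortion tends to $1-q_B$.

For (b), we add binning in the manner of Wyner and Ziv [14]. For small $\epsilon>0$, choose $B'>B_{\rm crit}(R)$ with

$$R+B'-C(\gamma_{B'})=B-\epsilon.$$

Use a codebook of rate $B'$. Give each codeword an independent uniform label from a set of size $\lfloor e^{NB}\rfloor$, and send only the label of the selected codeword $z$.

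Call a pair $(i,j)$ *admissible* if $z_i$ and $S_j$ pass the test (16) at rate $B'$. By (5), for small $\epsilon'$ the expected number of admissible pairs is at most $e^{N(B-\epsilon/2)}$. With probability tending to one, no codeword other than $z$ both occurs in such a pair and has the transmitted label. By (15) and (17), $z$ is admissible with $S_\theta$ alone, again with probability tending to one. The detector therefore recovers both $z$ and $\theta$.

Put $q=q_{B'}$ and $p=\alpha+(1-\alpha)q$. Output $\hat x=(\sqrt{Nq}/p)P_\theta z$, or zero if the pair is not unique. The estimate always has norm $O(\sqrt N)$, so by (15) the distortion tends to

$$1-\frac qp=\frac1{1+\gamma_{B'}/\alpha}=e^{-2(B-R-\epsilon)/\alpha}.$$

Letting $\epsilon\to0$ completes the proof. □
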